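\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_P(1)}

\title{On the sharp threshold for well-posedness of\\ overparameterized implicit neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit layer $z=\sigma(\gamma A^Tz/\sqrt m+\phi)$ is well posed when this equation has exactly one solution. The existing training theory secures this by contraction, which for a standard Gaussian matrix $A$ requires the gain $\gamma$ to be less than $1/2$. We find the exact threshold. For ReLU it is $\sqrt2$, and for leaky ReLU with slope $\kappa\in[0,1)$ it is $\sqrt{2/(1+\kappa^2)}$. Below the threshold, every fixed injection $\phi$ with $\sigma(\phi)\ne0$ has exactly one equilibrium. Above it, the number of equilibria is even. If the entries of $\phi$ have nonnegative mean, as they do after a ReLU first layer, that number is zero and there is not even an approximate equilibrium. This failure is special to rectifiers, since linear and bounded activations have equilibria at every gain. The statements hold with probability exponentially close to one in the width $m$. Uniqueness and nonexistence both persist when $A$ moves by $c\sqrt m$ in operator norm, so training in the kernel regime can neither destroy well-posedness nor restore it.
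\end{abstract}

\section{Introduction}

An implicit neural network computes its features by solving an equilibrium equation \citep{bai,elghaoui}. Every statement about its optimization or generalization presupposes that the solution exists and is unique. For wide ReLU networks, the convergence theorems of \citet{gaoliu} and \citet{ling} meet this requirement by scaling the random weights until the layer is a contraction. So does the analysis of \citet{gaogao}, who train the implicit layer alone and whose model we adopt. If the weights are Gaussian with variance $\gamma^2/m$, contraction requires $\gamma<1/2$. The monotonicity condition of \citet{winston} extends the range to $\gamma<1/\sqrt2$. The same equation describes the saturated equilibria of random Lotka--Volterra systems, and the rigorous range there is also $\gamma<1/\sqrt2$ \citep{clenet}.

Mean-field calculations point to a larger value, the gain $\sqrt2$ of the initialization of \citet{he}. Non-rigorous analyses find that the fixed point loses stability there, in threshold-linear networks \citep{kadmon} and in ecosystems \citep{bunin}. \citet{agarwala} derive the corresponding stability criterion for equilibrium models under an assumption of free independence. These calculations follow one fixed point and ask whether the dynamics converges to it. They do not decide whether the equation has a solution, which is what matters to a root-finding solver. The two questions can have different answers. With a linear activation, the forward iteration diverges for $\gamma>1$, yet a unique equilibrium exists almost surely at every gain. With a bounded activation, Brouwer's theorem gives an equilibrium at every gain. Counting solutions does not settle the ReLU case either: for a symmetrically distributed injection, their expected number is exactly one at every gain (Section~\ref{sec:prelim}).

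We prove that for rectifiers the solution itself disappears. To our knowledge, nonexistence was not previously known at any gain, and uniqueness was not known beyond $1/\sqrt2$.

\textbf{Main contribution}: Let $\gamma_c=\sqrt2$ for ReLU, and $\gamma_c=\sqrt{2/(1+\kappa^2)}$ for leaky ReLU with slope $\kappa$.
\begin{itemize}
\item For $\gamma>\gamma_c$, an injection with nonnegative mean has no equilibrium, and the relative residual is bounded below on all of $\R^m$. Almost every injection has an even number of equilibria (Theorem~\ref{thm:above}). This holds for every $\kappa<1$, however close the activation is to linear.
\item For $\gamma<\gamma_c$, all injections have an equilibrium, and any fixed nondegenerate injection has exactly one, with a width-independent error bound (Theorem~\ref{thm:below}). Hence $\gamma_c$ is the threshold for well-posedness whatever the first layer is.
\item With a Gaussian first layer, uniqueness and nonexistence hold simultaneously for all unit inputs and for all weights in a ball much larger than the one used in kernel-regime training. The condition on the mean is sharp (Section~\ref{sec:discussion}).
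\end{itemize}

The main tool is the comparison inequality of \citet{gordon}. Its use to rule out solutions of random constraint systems follows \citet{stojnic}. Below the threshold we first condition on the forward iterates, as in \citet{bolthausen}, and then apply the comparison inequality, an idea due to \citet{celentano}. Degree arguments are classical for linear complementarity problems \citep{cottle}. What is new is the analysis of the resulting nonconvex auxiliary problem, which turns out to be sharp on both sides of $\gamma_c$.

\section{Preliminaries of Implicit Layers}\label{sec:prelim}

\textbf{Notation}: On $\R^m$ we use the normalized inner product $\inn uv=m^{-1}\sum_iu_iv_i$ and its norm $\norm u$. On other Euclidean spaces we write $\beta\cdot\beta'$ and $|\beta|$. For a matrix, $\norm G$ is the largest singular value. We write $x_\pm=\max\{\pm x,0\}$, and $\one$ is the all-ones vector. Scalar functions and products of vectors act entrywise. The letters $g,\xi$ denote independent standard Gaussian scalars or vectors. Positive constants $c,C$ may change from line to line and never depend on $m$ or $\phi$.

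The activation is $\sigma(x)=x_+-\kappa x_-$ with $\kappa\in[0,1)$, so $\kappa=0$ is ReLU. It is $1$-Lipschitz and positively homogeneous, and $|\sigma|$ is convex. The critical gain is
\[
\gamma_c:=\big(\E\,\sigma(g)^2\big)^{-1/2}=\sqrt{2/(1+\kappa^2)} .
\]
Following \citet{gaogao}, the network is
\begin{equation}\label{eq:net}
f(x)=\frac{b^Tz}{\sqrt m},\qquad z=\sigma\Big(\frac{\gamma}{\sqrt m}A^Tz+\phi\Big),\qquad \phi=\psi(W^Tx),
\end{equation}
where $A\in\R^{m\times m}$, $W\in\R^{d\times m}$, and $\psi$ is the first-layer activation. Our gain $\gamma>0$ is their $\gamma_0$. The initial matrix $A(0)$ has independent $\mathcal N(0,1)$ entries. Our two theorems treat the \emph{injection} $\phi$ as an arbitrary fixed vector, so they apply to any first layer that is independent of $A(0)$.

Put $G=\gamma A(0)^T/\sqrt m$ and define
\[
F_G(h):=h-G\sigma(h).
\]
The substitutions $h=Gz+\phi$ and $z=\sigma(h)$ identify equilibria with solutions of $F_G(h)=\phi$. If $\sigma(\phi)=0$, then $z=0$ is an equilibrium, and we exclude this degenerate case. A continuous map $F:\R^m\to\R^m$ is \emph{proper} if $\norm{F(h)}\to\infty$ as $\norm h\to\infty$. Such a map has a Brouwer degree (Lemma~\ref{lem:degree}).

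The count mentioned in the introduction is a sign-invariance argument familiar from average-case linear programming \citep{todd}. Suppose $\phi$ has independent entries with symmetric densities. On each orthant, $F_G=I-GD$ for a diagonal matrix $D$ of slopes. For a diagonal sign matrix $S$, the change $(G,\phi)\mapsto(SGS,S\phi)$ preserves the law and multiplies $(I-GD)^{-1}\phi$ by $S$. This vector therefore lies in the given orthant with probability $2^{-m}$, and the expected number of equilibria is one. Above $\gamma_c$ this expectation will turn out to be misleading.

In the lemmas, $\phi=\phi^{(m)}$ is any deterministic sequence with $\norm{\sigma(\phi)}=1$, which is no loss by homogeneity. ``With high probability'' means with probability tending to one as $m\to\infty$, and $\op$ is a term tending to zero in probability.

\section{Ill-posedness}

We first show that the layer has no equilibrium above the threshold.

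\begin{theorem}\label{thm:above}
Let $\gamma>\gamma_c$. There are $c,C>0$, depending only on $\gamma$ and $\kappa$, with the following property. Fix $\phi\in\R^m$ with $\sigma(\phi)\ne0$ and $\inn\phi\one\ge0$. With probability at least $1-Ce^{-cm}$, for every $G'$ with $\norm{G'-G}\le c$:
\begin{itemize}
\item $\norm{F_{G'}(h)-\phi}\ge c\,\big(\norm{\sigma(h)}+\norm{\sigma(\phi)}\big)$ for all $h\in\R^m$.
\item $F_{G'}$ is proper and has degree zero. For Lebesgue-almost every $\phi'\in\R^m$, the equation $F_{G'}(h)=\phi'$ has an even number of solutions.
\end{itemize}
\end{theorem}

For any $z$, the choice $h=G'z+\phi$ gives $F_{G'}(h)-\phi=G'(z-\sigma(G'z+\phi))$. Thus the residual that a solver monitors is also bounded below by a constant fraction of $\norm{\sigma(\phi)}$, regardless of the solver and its running time.

\subsection{Proof sketch of Theorem~\ref{thm:above}}

Rescale a candidate solution so that $\gamma\norm{\sigma(h)}=1$. The injection becomes $t\phi$, and only bounded $t$ matters. Gordon's inequality replaces the matrix $G$ by two Gaussian vectors. It reduces the theorem to the following estimate.

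\begin{lemma}\label{lem:aux}
Let $\gamma>\gamma_c$ and $\inn\phi\one\ge0$. There is $c_0=c_0(\gamma,\kappa)>0$ such that, with high probability,
\[
\norm{h-t\phi-g}^2-\gamma^2\inn{\xi}{\sigma(h)}^2\ge c_0
\]
for all $t\in[0,8]$ and all $h$ with $\gamma\norm{\sigma(h)}=1$.
\end{lemma}

The reason is geometric. Take $t=0$ and $\alpha=\gamma^2\inn\xi{\sigma(h)}$. The left side equals
\[
\frac1m\sum_i\Big[(h_i-g_i)^2+(\alpha\sigma(h_i)-\xi_i)^2\Big]-\norm\xi^2 .
\]
Each bracket is at least the squared distance from the planar Gaussian point $(g_i,\xi_i)$ to the graph of $\alpha\sigma$. The mean squared distance to a line through the origin is $1$, which would exactly cancel $\norm\xi^2$. For $\alpha\ne0$, however, the graph consists of two rays that are not opposite, and the mean squared distance to it is strictly larger than $1$. For $\alpha$ near zero, the left side is small only if $h\approx g$. This is incompatible with $\gamma\norm{\sigma(h)}=1$ unless $\gamma=\gamma_c$. An injection with nonnegative mean preserves both estimates. The full proofs are in Appendices~\ref{app:aux} and~\ref{app:above}.

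\section{Well-posedness}

Below the threshold, no condition on the mean is needed.

\begin{theorem}\label{thm:below}
Let $0<\gamma<\gamma_c$. There are $c,C>0$, depending only on $\gamma$ and $\kappa$, with the following property. Fix $\phi\in\R^m$ with $\sigma(\phi)\neq0$. With probability at least $1-Ce^{-cm}$, for every $G'$ with $\norm{G'-G}\le c$:
\begin{itemize}
\item If $\norm{\phi'-\phi}\le c\norm{\sigma(\phi)}$, then $F_{G'}(h)=\phi'$ has exactly one solution $h^*$, and
\begin{equation}\label{eq:error}
\norm{h-h^*}\le C\norm{F_{G'}(h)-\phi'}\qquad\text{for all }h\in\R^m .
\end{equation}
\item $F_{G'}$ is proper and has odd degree. Every injection in $\R^m$ has an equilibrium.
\end{itemize}
\end{theorem}

If $h^*$ has no zero entry, letting $h\to h^*$ in \eqref{eq:error} shows that the inverse Jacobian used in implicit differentiation has norm at most $C$. Together, the two theorems locate the transition.

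\begin{corollary}\label{cor:sharp}
For every fixed $\phi$ with $\sigma(\phi)\ne0$, the probability that the layer has exactly one equilibrium at initialization is at least $1-Ce^{-cm}$ if $\gamma<\gamma_c$, and at most $Ce^{-cm}$ if $\gamma>\gamma_c$.
\end{corollary}

For $\kappa=0$ and $\phi=\one$, the equilibria are the saturated equilibria of the Lotka--Volterra system $\dot z_i=z_i(1-z_i+(Gz)_i)$. There is exactly one for $\gamma<\sqrt2$ and none for $\gamma>\sqrt2$. This agrees with the prediction of \citet{bunin} for centered, uncorrelated interactions.

\subsection{Proof sketch of Theorem~\ref{thm:below}}

We construct one approximate equilibrium, show that $F_G$ is injective near it, and show that every other approximate equilibrium is near it. The starting point is the variance map
\[
V(v):=\gamma\big(\E\norm{\sigma(\phi+vg)}^2\big)^{1/2}.
\]
It is even and convex, with $V(0)=\gamma$ and $V(v)\le\gamma+\lambda|v|$, where $\lambda:=\gamma/\gamma_c$. Hence it is nondecreasing and $\lambda$-Lipschitz on $[0,\infty)$. For $\vartheta\in(0,1)$, consider the condition
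\begin{equation}\label{eq:H}
V(v_*)=v_*\quad\text{and}\quad V'(v_*)\le\vartheta^2\qquad\text{for some }v_*>0 .
\end{equation}
When $\gamma<\gamma_c$, it holds with $\vartheta^2=(1+\lambda^2)/2\ge\lambda$. The first two lemmas use only \eqref{eq:H}. Their constants depend on $\gamma,\kappa,\vartheta$.

\begin{lemma}\label{lem:forward}
Assume \eqref{eq:H}, and let $h^0=\phi$ and $h^{t+1}=\phi+G\sigma(h^t)$. For every $\eta>0$ there is $T$ such that $\hat h:=h^T$ and $\hat z:=\sigma(h^{T-1})$ satisfy, with high probability,
\[
\big|\gamma\norm{\hat z}-v_*\big|\le\eta,\qquad \norm{\sigma(\hat h)-\hat z}\le\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:local}
Assume \eqref{eq:H}. There are $\delta,c_1>0$ such that for every sufficiently small $\eta$, with high probability,
\[
\norm{F_G(h)-F_G(h')}\ge c_1\norm{h-h'}\qquad\text{whenever }\norm{h-\hat h},\norm{h'-\hat h}\le\delta .
\]
\end{lemma}

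\begin{lemma}\label{lem:global}
Let $\gamma<\gamma_c$. There is $C_1$ such that for every sufficiently small $\eta$, with high probability,
\[
\norm{h-\hat h}\le C_1\big(\norm{F_G(h)-\phi}+\eta\big)\qquad\text{for all }h\in\R^m .
\]
\end{lemma}

The constants $\delta,c_1,C_1$ do not depend on $\eta$. Taking $\eta$ much smaller than $\delta$, we obtain an exact equilibrium from Lemma~\ref{lem:local} and exclude all others by Lemma~\ref{lem:global}. The inequalities survive small changes of $G$, so Gaussian concentration makes the failure probability exponentially small. The full proofs are in Appendices~\ref{app:forward}--\ref{app:below}.

\section{Discussion on initialization}\label{sec:discussion}

We return to the network \eqref{eq:net}. Let $W(0)$ be standard Gaussian and independent of $A(0)$. Let $\psi$ be $1$-Lipschitz with $\E\,\sigma(\psi(g))^2>0$. Constants may now depend on $\psi$. The proofs for this section are in Appendix~\ref{app:cons}.

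\subsection{All inputs, throughout training}

\begin{corollary}\label{cor:train}
Let $\gamma\ne\gamma_c$ and $m\ge Cd$. With probability at least $1-Ce^{-cm}$, the following holds for all unit vectors $x$ and all weights with $\norm{A-A(0)},\norm{W-W(0)}\le c\sqrt m$:
\begin{itemize}
\item If $\gamma<\gamma_c$, the network has exactly one equilibrium.
\item If $\gamma>\gamma_c$ and $\E\psi(g)\ge0$, the network has no equilibrium.
\end{itemize}
\end{corollary}

The condition $\E\psi(g)\ge0$ holds for ReLU, the identity and $\tanh$. In kernel-regime analyses such as that of \citet{gaogao}, $\norm{A(t)-A(0)}_F$ is bounded independently of $m$. Below $\gamma_c$, any such trajectory of a wide network is well posed on the training data and on every test input. Above $\gamma_c$, the network has no output anywhere in that region.

\subsection{First layers with negative mean}

The condition on the mean cannot be weakened. When it fails, the layer becomes ill posed by acquiring a second equilibrium.

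\begin{proposition}\label{prop:negative}
Suppose $\E\psi(g)<0$, and let $\gamma_\psi:=\big(\inf_{t>0}\E\,\sigma(t\psi(\xi)+g)^2\big)^{-1/2}$. Then $\gamma_\psi>\gamma_c$. For $\gamma\in(\gamma_c,\gamma_\psi)$ and a fixed unit input, the initial network has at least two equilibria with high probability.
\end{proposition}

\subsection{Smooth activations}

Softplus, GELU and SiLU differ from ReLU by bounded functions. They inherit its degree.

\begin{corollary}\label{cor:smooth}
Let $\tilde\sigma$ be continuously differentiable with $M:=\sup|\tilde\sigma-\sigma|<\infty$, and consider $z=\tilde\sigma(Gz+\phi)$. Each of the following holds with probability at least $1-Ce^{-cm}$:
\begin{itemize}
\item If $\gamma<\gamma_c$, every injection has an equilibrium.
\item If $\gamma>\gamma_c$, almost every injection has an even number of equilibria. A fixed injection with $\inn\phi\one\ge0$ and $\norm{\sigma(\phi)}>CM$ has none.
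\end{itemize}
\end{corollary}

\section{Conclusion}

A wide implicit layer with Gaussian weights and a rectifier activation is well posed below the gain of \citet{he} and ill posed above it. For ReLU, the well-posed range allows eight times the weight variance permitted by contraction. Above the threshold, with the usual first layers, neither a better solver nor a small change of the weights produces an equilibrium. Our results concern the solutions of the equilibrium equation. We do not prove convergence of the training loss, or of the forward iteration at a fixed width. The critical case $\gamma=\gamma_c$ and non-Gaussian weights remain open.

\appendix

\section{Useful mathematical lemmas}

\begin{lemma}[\citealp{gordon,toh}]\label{lem:gordon}
Let $G$ have independent $\mathcal N(0,\gamma^2/m)$ entries. For any deterministic set $\mathcal T\subset\R^m\times\R^m\times\R$,
\begin{multline*}
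\Prob\big(\exists (w,u,\tau)\in\mathcal T:\ \norm{w-Gu}<\tau\big)\\
\le2\,\Prob\big(\exists (w,u,\tau)\in\mathcal T:\ \big\|w-\gamma\norm u g\big\|-\gamma\inn\xi u\le \tau\big).
\end{multline*}
\end{lemma}
This is the direction of the Gaussian min-max theorem that needs no convexity, with the norm written as a maximum over the unit sphere. One passes from finite sets to general $\mathcal T$ through a countable dense subset.

\begin{lemma}[\citealp{davidson}]\label{lem:gauss}
A standard Gaussian $d\times m$ matrix with $d\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. If $\Prob(G\in\mathcal G)\ge1/2$, then $G$ is within operator-norm distance $t$ of $\mathcal G$ with probability at least $1-e^{-mt^2/(2\gamma^2)}$.
\end{lemma}
The second claim is Gaussian concentration, since the Frobenius norm dominates the operator norm. We use the event $\norm G\le3\gamma$ without further comment.

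\begin{lemma}[\citealp{deimling}, Chapter 1]\label{lem:degree}
Let $F:\R^m\to\R^m$ be continuous and proper. If $F$ is not onto, its degree is zero. Call $\phi$ a regular value if $F$ is $C^1$ with invertible Jacobian near each preimage of $\phi$. The number of preimages of a regular value is finite and has the parity of the degree. Adding a bounded continuous map to $F$ preserves properness and the degree.
\end{lemma}
Almost every point is a regular value of $F_{G'}$, because the images of the coordinate hyperplanes, and of the orthants on which $F_{G'}$ is singular, are null sets.

\begin{lemma}\label{lem:scalar}
For $x,y,s\in\R$ and $\nu\ge0$,
\begin{equation}\label{eq:point}
(x-y)^2-2s\sigma(x)+\nu\sigma(x)^2\ge y^2-\max\Big\{\frac{(y+s)_+^2}{1+\nu},\frac{(y+\kappa s)_-^2}{1+\kappa^2\nu}\Big\}.
\end{equation}
The function $Q(a):=\E(a+g)_+^2$ is increasing and convex, $Q(a)+Q(-a)=1+a^2$, and
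\begin{equation}\label{eq:Q}
Q(a)-rQ(a/r)\ge-(r-1)/2\qquad(a\in\R,\ r\ge1).
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:point}, minimize the left side separately over $x\ge0$ and $x\le0$. The first properties of $Q$ are immediate. The left side of \eqref{eq:Q} has derivative $Q'(a)-Q'(a/r)$, which is nonpositive for $a\le0$ and nonnegative for $a\ge0$. Its minimum is therefore at $a=0$, where $Q(0)=1/2$.
\end{proof}

\begin{lemma}\label{lem:lln}
Fix $k,L,R$ and a compact subset $\Theta$ of a Euclidean space. Let $X$ be a standard Gaussian $m\times k$ matrix with rows $X_i$.
\begin{itemize}
\item Suppose that $|f_i(x,\theta)|$ and the Lipschitz constant of $f_i(x,\cdot)$ are at most $L(1+|\sigma(\phi_i)|)(1+|x|)^4$. Then $m^{-1}\sum_if_i(X_i,\theta)$ equals its mean up to $\op$, uniformly in $\theta\in\Theta$.
\item $\norm{(t\phi+X\beta)_+}^2$ equals its mean up to $\op$, uniformly in $t\in[0,R]$ and $|\beta|\le R$. If $\kappa>0$, so does $\norm{(t\phi+X\beta)_-}^2$.
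\end{itemize}
\end{lemma}
\begin{proof}
Since $\norm{\sigma(\phi)}=1$, the average has variance $O(1/m)$ at each $\theta$, and its Lipschitz constant has bounded mean. A finite net gives the first claim.

For $\kappa>0$ we have $|\phi_i|\le|\sigma(\phi_i)|/\kappa$, and the second claim follows from the first after subtracting the deterministic term $\norm{(t\phi)_\pm}^2$. For $\kappa=0$, consider $\norm{(t\phi_+-t'\phi_-+X\beta)_+}^2-\norm{t\phi_+}^2$ with $t'\in[0,R]$. Its summands satisfy the hypothesis in $\theta=(t,\beta)$, uniformly in $t'$, so it suffices to treat finitely many $\theta$. For fixed $\theta$ it is monotone in $t'$, and its mean is continuous and varies by at most $R^2$. Choose $O(R^2/\varepsilon)$ values of $t'$ between which the mean varies by at most $\varepsilon$, and apply Chebyshev's inequality at each of them.
\end{proof}
Because these estimates are uniform, we may evaluate them at random parameters. Means are always computed with the parameters held fixed.

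\section{Proof of Lemma~\ref{lem:aux}}\label{app:aux}

Write $y=t\phi+g$, $z=\sigma(h)$ and $\alpha=\gamma^2\inn\xi z$. We work on the event $\norm\xi\le2$, so $|\alpha|\le2\gamma$. Since $\norm z=1/\gamma$, the quantity to be bounded is
\begin{equation}\label{eq:Gamma}
\Gamma:=\norm{h-y}^2-\alpha^2/\gamma^2=\norm{h-y}^2-2\alpha\inn\xi z+\alpha^2\norm z^2 .
\end{equation}
The function $q(t):=m^{-1}\sum_iQ(t\phi_i)$ is convex, and $q'(0)=Q'(0)\inn\phi\one\ge0$. Hence $q$ is nondecreasing on $[0,\infty)$ and $q(t)\ge1/2$. Put $\Delta=1/\gamma_c-1/\gamma>0$.

\emph{Case $|\alpha|\le\gamma\Delta/2$.} From $\sigma(x)^2=\kappa^2x^2+(1-\kappa^2)x_+^2$ we get
\[
\E\norm{\sigma(y)}^2\ge\kappa^2+(1-\kappa^2)q(t)\ge\gamma_c^{-2}.
\]
By Lemma~\ref{lem:lln}, $\norm{h-y}\ge\norm{\sigma(y)}-\norm z\ge\Delta-\op$. Thus $\Gamma\ge3\Delta^2/4-\op$.

\emph{Case $|\alpha|\ge\gamma\Delta/2$.} Define
\[
r_1=\sqrt{1+\alpha^2},\quad r_2=\sqrt{1+\kappa^2\alpha^2},\quad y'=\frac{y+\alpha\xi}{r_1},\quad y''=\frac{y+\kappa\alpha\xi}{r_2}.
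\]
Apply \eqref{eq:point} to each coordinate of \eqref{eq:Gamma}, with $s=\alpha\xi_i$ and $\nu=\alpha^2$. Writing the maximum as the sum minus the minimum gives
\begin{equation}\label{eq:gap}
\Gamma\ge\big(\norm{y_+}^2-\norm{y'_+}^2\big)+\big(\norm{y_-}^2-\norm{y''_-}^2\big)+\norm{\min\{y'_+,y''_-\}}^2 .
\end{equation}
The second bracket vanishes identically if $\kappa=0$, so Lemma~\ref{lem:lln} covers both brackets. We have $y'_i\sim\mathcal N(t\phi_i/r_1,1)$ and $y''_i\sim\mathcal N(t\phi_i/r_2,1)$. Using $Q(-a)=1+a^2-Q(a)$, the mean of the two brackets is
\[
t^2\norm\phi^2(1-r_2^{-2})+q(t/r_2)-q(t/r_1)\ge0,
\]
because $1\le r_2\le r_1$.

It remains to bound the last term of \eqref{eq:gap}. The condition on the mean gives $m^{-1}\sum_i|\phi_i|\le2\inn{\phi_+}\one\le2$. Hence at least $m/2$ coordinates have $|\phi_i|\le4$. Keeping only these and applying Lemma~\ref{lem:lln} with $\theta=(t,\alpha)$, we bound the term below by $\mu/2-\op$, where
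\[
\mu:=\min_{\substack{|a|\le32\\ \gamma\Delta/2\le|\alpha|\le2\gamma}}\E\min\Big\{\frac{(a+g+\alpha\xi)_+}{r_1},\frac{(a+g+\kappa\alpha\xi)_-}{r_2}\Big\}^2 .
\]
Since $\alpha\ne0$ and $\kappa\ne1$, the pair $(g+\alpha\xi,g+\kappa\alpha\xi)$ has a positive density on $\R^2$. The expectation is therefore positive, and it is continuous in $(a,\alpha)$. So $\mu>0$, and the lemma holds with $c_0=\min\{\Delta^2/2,\mu/4\}$. \qed

\section{Proof of Theorem~\ref{thm:above}}\label{app:above}

Normalize $\norm{\sigma(\phi)}=1$. On the event of Lemma~\ref{lem:aux} and $\norm\xi\le2$, we have $\gamma|\inn\xi{\sigma(h)}|\le2$, and hence
\[
\norm{h-t\phi-g}-\gamma\inn\xi{\sigma(h)}\ge\sqrt{4+c_0}-2=:2c' .
\]
Apply Lemma~\ref{lem:gordon} to the triples $(h-t\phi,\sigma(h),c')$. With high probability,
\begin{equation}\label{eq:slice}
\norm{F_G(h)-t\phi}\ge c'\qquad\text{whenever }\gamma\norm{\sigma(h)}=1\text{ and }t\in[0,8].
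\end{equation}
Now let $h$ be arbitrary, and put $v=\gamma\norm{\sigma(h)}$ and $\rho=\norm{F_G(h)-\phi}$. If $v\ge1/8$, applying \eqref{eq:slice} to $h/v$ with $t=1/v$ gives $\rho\ge c'v$. If $v\le1/8$, then $\rho\ge1/2$, because $\gamma>1$ and
\[
1=\norm{\sigma(\phi)}\le\norm{\sigma(h)}+\norm{h-\phi}\le v+3v+\rho .
\]
So there is $c''>0$ such that, with high probability, $G$ lies in the closed set $\mathcal G$ of matrices satisfying
\[
\norm{F_G(h)-\phi}\ge3c''(\norm{\sigma(h)}+1)\qquad\text{for all }h.
\]

The sequence $\phi^{(m)}$ was arbitrary. Hence there is $m_0=m_0(\gamma,\kappa)$ such that $\Prob(G\in\mathcal G)\ge1/2$ for all $m\ge m_0$ and all admissible $\phi$. By Lemma~\ref{lem:gauss}, $G$ is within $c''$ of $\mathcal G$ with probability at least $1-e^{-cm}$. Changing the matrix by at most $2c''$ changes $F_G(h)$ by at most $2c''\norm{\sigma(h)}$, which proves the first claim. Widths below $m_0$ are covered by enlarging $C$.

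The first claim bounds $\norm{\sigma(h)}$ by a multiple of $\norm{F_{G'}(h)-\phi}$. Since $h=F_{G'}(h)+G'\sigma(h)$, the map $F_{G'}$ is proper. It misses $\phi$, so Lemma~\ref{lem:degree} gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:forward}}\label{app:forward}

The notation and estimates of this appendix are also used in the next two.

\emph{The variance map.} By \eqref{eq:H} and convexity, $0\le V'\le\vartheta^2$ on $(0,v_*]$. Hence $\gamma\le v_*\le\gamma/(1-\vartheta^2)$. Let $p(v):=\E\norm{\sigma'(\phi+vg)}^2$. It is an average of the numbers $\kappa^2+(1-\kappa^2)\Prob(g\le\phi_i/v)$, so $|p'(v)|\le1/v$. The function $\sigma\sigma'$ is Lipschitz with derivative $(\sigma')^2$. Gaussian integration by parts gives $(V^2)'(v)=2\gamma^2vp(v)$, and therefore
\begin{equation}\label{eq:p}
\gamma^2p(v_*)=V'(v_*)\le\vartheta^2 .
\end{equation}
For a standard Gaussian matrix $X$, define $K(\beta,\beta'):=\gamma\big(\E\norm{\sigma(\phi+X\beta)-\sigma(\phi+X\beta')}^2\big)^{1/2}$. We claim that
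\begin{equation}\label{eq:K}
K(\beta,\beta')\le\vartheta|\beta-\beta'|+(\gamma+1)\Big(\big||\beta|-v_*\big|+\big||\beta'|-v_*\big|\Big).
\end{equation}
If $g_1,g_2$ are jointly Gaussian and standard with correlation $\varrho$, and $f$ is Lipschitz, then $\E(f(g_1)-f(g_2))^2\le\E(g_1-g_2)^2\,\E f'(g)^2$. This follows from the Hermite expansion and $1-\varrho^j\le j(1-\varrho)$. Together with \eqref{eq:p}, it proves \eqref{eq:K} when $|\beta|=|\beta'|=v_*$. In general, move $\beta$ and $\beta'$ to nearest points of that sphere.

\emph{Conditioning.} Fix $T$. Apply Gram--Schmidt to $\sigma(h^0),\dots,\sigma(h^{T-1})$ to obtain orthonormal vectors $e_1,\dots,e_T$. If a vector lies in the span of the earlier ones, choose the next $e_j$ by a fixed measurable rule. Each $e_j$ is determined by $Ge_1,\dots,Ge_{j-1}$. By rotation invariance and induction, $X_0:=\gamma^{-1}(Ge_1,\dots,Ge_T)$ is a standard Gaussian matrix. Conditionally on $X_0$, the action of $G$ on the orthogonal complement of the $e_j$ is that of an independent copy of $G$.

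Let $u^\perp$ be the component of $u$ in this complement. With $g,\xi$ independent of $G$, set
\[
X:=(X_0,g),\qquad \beta(u):=\gamma\big(\inn{e_1}u,\dots,\inn{e_T}u,\norm{u^\perp}\big)\in\R^{T+1}.
\]
Then $|\beta(u)|=\gamma\norm u$. If $u'$ is in the span of the $e_j$, then
\begin{equation}\label{eq:iso}
Gu'=X\beta(u'),\qquad\beta(u)\cdot\beta(u')=\gamma^2\inn u{u'},\qquad|\beta(u)-\beta(u')|=\gamma\norm{u-u'} .
\end{equation}
Let $\mathcal T$ be a set of triples determined by $X_0$. Apply Lemma~\ref{lem:gordon} conditionally on $X_0$ to the triples $(w-G(u-u^\perp),u^\perp,\tau)$. We obtain the following principle: if, with high probability,
\begin{equation}\label{eq:cond}
\norm{w-X\beta(u)}-\gamma\inn\xi{u^\perp}>\tau\qquad\text{for all }(w,u,\tau)\in\mathcal T,
\end{equation}
then with high probability $\norm{w-Gu}\ge \tau$ on $\mathcal T$. Since $T$ is fixed, $\inn\xi{u^\perp}=\inn\xi u+\op\norm u$ uniformly in $u$. Lemma~\ref{lem:lln} applies to the matrix $(X,\xi)$.

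\emph{The iterates.} For $t\le T$ we have $h^t=\phi+X\beta_t$, where $\beta_0=0$ and $\beta_{t+1}=\beta(\sigma(h^t))$. By \eqref{eq:iso} and Lemma~\ref{lem:lln},
\[
|\beta_{t+1}|=V(|\beta_t|)+\op,\qquad|\beta_{t+1}-\beta_t|=K(\beta_t,\beta_{t-1})+\op,
\]
the second for $t\ge1$. The iterates of $V$ started at $0$ increase to $v_*$, and their distance to $v_*$ shrinks by at least the factor $\vartheta^2$ at each step. Hence $\big||\beta_t|-v_*\big|\le\vartheta^{2t}v_*+\op$. Then \eqref{eq:K} gives $|\beta_T-\beta_{T-1}|\le C\vartheta^T+\op$. Finally, $\gamma\norm{\hat z}=|\beta_T|$ and $\norm{\sigma(\hat h)-\hat z}\le\norm{X(\beta_T-\beta_{T-1})}\le C\vartheta^T+\op$. Taking $T$ large proves the lemma. \qed

From now on $\hat\beta:=\beta(\hat z)$, so that $\hat h=\phi+G\hat z=\phi+X\hat\beta$ and $\big||\hat\beta|-v_*\big|\le\eta\le\gamma/2$.

\section{Proof of Lemma~\ref{lem:local}}

Let $\delta\in(0,1)$. In this proof, $\varepsilon$ stands for any quantity bounded in absolute value by $C(\delta^{1/8}+\eta)+\op$, uniformly in $h,h'$. The constants $c,C$ do not depend on $\delta$, $\eta$ or $T$.

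Take $h,h'$ within $\delta$ of $\hat h$. If $\sigma(h)=\sigma(h')$, then $F_G(h)-F_G(h')=h-h'$ and we are done. Otherwise, divide $h-h'$ and $\sigma(h)-\sigma(h')$ by the norm of the latter, and call the results $w$ and $u$. Then $\norm u=1$ and $u=\tilde Dw$, where $\tilde D\in[0,1]^m$ is the vector of secant slopes. Where $h_i=h'_i$, we use the right derivative of $\sigma$.

Let $\chi:\R\to[0,1]$ be a Lipschitz function that equals $\sigma'$ outside $(-\sqrt\delta,\sqrt\delta)$, and put $D=\chi(\hat h)$. Then $\tilde D_i=D_i$ outside the set
\[
B:=\big\{i:\ |\hat h_i|\le\sqrt\delta\ \text{ or }\ |h_i-\hat h_i|\ge\sqrt\delta\ \text{ or }\ |h'_i-\hat h_i|\ge\sqrt\delta\big\}.
\]
Since $|\hat\beta|\ge\gamma/2$, Lemma~\ref{lem:lln} applied to a Lipschitz bump shows that the first condition holds for a fraction at most $C\sqrt\delta+\op$ of the indices. Each of the other two holds for a fraction at most $\delta$.

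Put $\beta=\beta(u)$, so $|\beta|=\gamma$, and put $\rho=\norm{w-X\beta}$. The empirical fourth moments of $X\beta$ and $\xi$ are at most $C+\op$. By Cauchy--Schwarz, the restrictions of these two vectors to $B$ have norm $\varepsilon$. In particular,
\begin{equation}\label{eq:u}
\big\|u-D\,(X\beta)-\tilde D\,(w-X\beta)\big\|=\big\|(\tilde D-D)(X\beta)\big\|=\varepsilon .
\end{equation}
Lemma~\ref{lem:lln} and \eqref{eq:p} also give
\begin{align}
&\gamma\norm{\tilde D\xi}\le\gamma\norm{D\xi}+\varepsilon\le\vartheta+\varepsilon,\qquad\inn\xi{D\,(X\beta)}=\varepsilon,\label{eq:a}\\
&\inn{D\,(X\beta)}{\sigma(\hat h)}=p(v_*)\,\beta\cdot\hat\beta+\varepsilon,\label{eq:b}\\
&\norm{D\,(X\beta')}\le\vartheta+\varepsilon\qquad\text{for all }\beta'\perp\hat\beta\text{ with }|\beta'|\le\gamma .\label{eq:c}
\end{align}
Indeed, for fixed $\hat\beta$ the mean of $\norm D^2$ is $p(v_*)+O(\sqrt\delta+\eta)$, and $\xi$ and $X\beta'$ are independent of $D$. This gives \eqref{eq:a} and \eqref{eq:c}. For \eqref{eq:b}, use $|\chi\sigma-\sigma'\sigma|\le\sqrt\delta$ and integrate by parts.

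We now bound $\rho$ from below. By \eqref{eq:iso}, Lemma~\ref{lem:forward}, \eqref{eq:u} and \eqref{eq:b},
\[
\beta\cdot\hat\beta=\gamma^2\inn u{\sigma(\hat h)}+\varepsilon=\gamma^2p(v_*)\,\beta\cdot\hat\beta+O(\rho)+\varepsilon .
\]
By \eqref{eq:p}, the component of $\beta$ along $\hat\beta$ therefore has length at most $C\rho+\varepsilon$. Applying \eqref{eq:c} to the other component and using \eqref{eq:u}, we obtain
\[
1=\norm u\le\vartheta+C\rho+\varepsilon .
\]
Thus $\rho\ge c$ once $\delta$ and $\eta$ are small.

By \eqref{eq:u} and \eqref{eq:a}, $\gamma\inn\xi{u^\perp}\le(\vartheta+\varepsilon)\rho+\varepsilon$. Hence
\[
\norm{w-X\beta(u)}-\gamma\inn\xi{u^\perp}\ge(1-\vartheta-\varepsilon)\rho-\varepsilon>c
\]
with high probability, again for small $\delta$ and $\eta$. The set of pairs $(w,u)$ is determined by $X_0$, so \eqref{eq:cond} yields $\norm{w-Gu}\ge c$ for all of them. Finally, $\norm w\le\norm{w-Gu}+3\gamma\le C\norm{w-Gu}$, which is the claim. \qed

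\section{Proof of Lemma~\ref{lem:global}}

Here $\lambda<1$ and $\vartheta^2=(1+\lambda^2)/2$. For $h\in\R^m$, write
\[
z=\sigma(h),\quad\beta=\beta(z),\quad v=|\beta|=\gamma\norm z,\quad y=\phi+X\beta,\quad\rho=\norm{h-y}.
\]
All $\op$ terms below are uniform in $h$, and we work on the event $\norm\xi\le2$.

\emph{Step 1: the correlation with $\xi$.} We show that
\begin{equation}\label{eq:key}
\gamma|\inn\xi z|\le\vartheta\rho+\op(1+v).
\end{equation}
We may assume $v>0$. Let $|\alpha|\le4\gamma$, and define $r_1,r_2$ as in Appendix~\ref{app:aux}. Apply \eqref{eq:point} with $s=\alpha v\xi_i$ and $\nu=\alpha^2/2$. Bound the maximum by the sum, and use $1+\nu\ge r_1$ and $1+\kappa^2\nu\ge r_2$. This gives
\begin{multline*}
\rho^2-2\alpha v\inn\xi z+\frac{\alpha^2v^2}{2\gamma^2}\\
\ge\Big(\norm{y_+}^2-\frac{\norm{(y+\alpha v\xi)_+}^2}{r_1}\Big)+\Big(\norm{y_-}^2-\frac{\norm{(y+\kappa\alpha v\xi)_-}^2}{r_2}\Big).
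\end{multline*}
The second bracket vanishes if $\kappa=0$. After dividing all vectors by $1+v$, Lemma~\ref{lem:lln} shows that the right side equals its mean up to $\op(1+v)^2$. With $a_i=\phi_i/v$, this mean is
\[
\frac{v^2}m\sum_i\Big[Q(a_i)-r_1Q\Big(\frac{a_i}{r_1}\Big)+Q(-a_i)-r_2Q\Big(\frac{-a_i}{r_2}\Big)\Big]
\ge-\frac{v^2(r_1+r_2-2)}2\ge-\frac{\alpha^2v^2}{2\gamma_c^2},
\]
by \eqref{eq:Q}. Since $(\gamma^{-2}+\gamma_c^{-2})/2=\vartheta^2/\gamma^2$, we conclude that
\[
2\alpha v\inn\xi z-\alpha^2v^2\vartheta^2/\gamma^2\le\rho^2+\op(1+v)^2 .
\]
Choose $\alpha=\gamma^2\inn\xi z/(v\vartheta^2)$. It satisfies $|\alpha|\le2\gamma/\vartheta^2\le4\gamma$, and it makes the left side equal to $\gamma^2\inn\xi z^2/\vartheta^2$. This proves \eqref{eq:key}.

\emph{Step 2: the distance to $\hat z$.} We show that
\begin{equation}\label{eq:dist}
\norm{z-\hat z}\le C(\rho+\eta)+\op(1+v).
\end{equation}
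We have $\norm{z-\sigma(y)}\le\rho$, and Lemma~\ref{lem:lln} gives $\gamma\norm{\sigma(y)}=V(v)+\op(1+v)$. As $V$ is $\lambda$-Lipschitz,
\begin{equation}\label{eq:v}
(1-\lambda)|v-v_*|\le|v-V(v)|\le\gamma\rho+\op(1+v).
\end{equation}
If $v\ge2v_*$, then $\gamma\norm{z-\hat z}\le v+v_*+\eta\le3(v-v_*)+\eta$, and \eqref{eq:dist} follows. If $v\le2v_*$, then \eqref{eq:iso}, Lemmas~\ref{lem:forward} and~\ref{lem:lln}, \eqref{eq:K} and \eqref{eq:v} give
\[
|\beta-\hat\beta|=\gamma\norm{z-\hat z}\le\gamma(\rho+\eta)+K(\beta,\hat\beta)+\op\le\vartheta|\beta-\hat\beta|+C(\rho+\eta)+\op .
\]
Since $\vartheta<1$, we again obtain \eqref{eq:dist}.

\emph{Step 3: comparison.} We have $1+v\le C(1+\norm{z-\hat z})$. Combining \eqref{eq:key} and \eqref{eq:dist}, with high probability every $h$ satisfies
\[
\norm{h-\phi-X\beta(z)}-\gamma\inn\xi{z^\perp}\ge(1-\vartheta)\rho-\op(1+v)>c\norm{z-\hat z}-C\eta .
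\]
By \eqref{eq:cond}, with high probability $\norm{F_G(h)-\phi}\ge c\norm{z-\hat z}-C\eta$ for all $h$. The identity $h-\hat h=F_G(h)-\phi+G(z-\hat z)$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

Normalize $\norm{\sigma(\phi)}=1$. Fix $\delta,c_1,C_1$ from Lemmas~\ref{lem:local} and~\ref{lem:global}, and then fix $\eta$ small in terms of them. Let $\mathcal G$ be the set of $G$ for which $\norm G\le3\gamma$ and the conclusions of Lemmas~\ref{lem:forward}--\ref{lem:global} hold.

Take $G\in\mathcal G$, $\norm{G'-G}\le\eta$ and $\norm{\phi'-\phi}\le\eta$, and write $F=F_{G'}$. Let $\mathcal B$ be the closed ball of radius $\delta$ around $\hat h$. We have $F_G(\hat h)-\phi=G(\hat z-\sigma(\hat h))$. The map $F-F_G$ is $\eta$-Lipschitz and has norm at most $C\eta$ at $\hat h$. Therefore, with $C_2$ independent of $\eta$,
\begin{align}
\norm{F(\hat h)-\phi'}&\le C_2\eta,\label{eq:f1}\\
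\norm{F(h)-F(h')}&\ge\tfrac12c_1\norm{h-h'}&&(h,h'\in\mathcal B),\label{eq:f2}\\
\norm{h-\hat h}&\le2C_1\norm{F(h)-\phi'}+C_2\eta&&(h\in\R^m).\label{eq:f3}
\end{align}
We require $C_2\eta<\min\{c_1,1\}\,\delta/2$.

By \eqref{eq:f2} and invariance of domain, $F$ maps the interior of $\mathcal B$ to an open set. It maps the boundary of $\mathcal B$ outside the open ball $\mathcal U$ of radius $c_1\delta/2$ around $F(\hat h)$. So $F(\mathcal B)\cap\mathcal U$ is nonempty, open and closed in $\mathcal U$, and equals $\mathcal U$. By \eqref{eq:f1}, there is $h^*\in\mathcal B$ with $F(h^*)=\phi'$.

For $h\in\mathcal B$, the bound \eqref{eq:error} follows from \eqref{eq:f2}. For $h\notin\mathcal B$, \eqref{eq:f3} gives
\[
\norm{h-h^*}\le2\norm{h-\hat h}\le8C_1\norm{F(h)-\phi'}.
\]
This proves \eqref{eq:error}, and with it uniqueness and properness. An open set of injections has exactly one preimage each, and it contains a regular value. By Lemma~\ref{lem:degree}, the degree is odd and $F$ is onto.

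As in Appendix~\ref{app:above}, $\Prob(G\in\mathcal G)\ge1/2$ for all $m\ge m_0(\gamma,\kappa)$ and all $\phi$. By Lemma~\ref{lem:gauss}, $G$ is within $\eta/3$ of $\mathcal G$ with probability at least $1-Ce^{-cm}$. On that event the conclusions hold for all $G'$ within $\eta/3$ of $G$. \qed

\section{Proofs of the corollaries and of Proposition~\ref{prop:negative}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The case $\gamma<\gamma_c$ is contained in Theorem~\ref{thm:below}. For $\gamma>\gamma_c$, Theorem~\ref{thm:above} with injection $\one$ shows that $F_G$ has degree zero with probability at least $1-Ce^{-cm}$. It suffices to show that the given $\phi$ is almost surely a regular value.

Every solution satisfies $\sigma(h)=Dh$ for a diagonal matrix $D$ with entries in $\{\kappa,1\}$. Each $I-GD$ is almost surely invertible, since its determinant is a nonzero polynomial in $G$. Thus $h=(I-GD)^{-1}\phi$. If $D\phi=0$, then $h=\phi$ and $\sigma(\phi)=0$, which is excluded. Otherwise each $h_i$ is a rational function of $G$ whose linear term $(GD\phi)_i$ at $G=0$ is nonzero. So almost surely no solution has a zero entry, and $\phi$ is regular.
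\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Let $\mu^2=\E\,\sigma(\psi(g))^2$ and $\phi(x)=\psi(W(0)^Tx)$, and fix a small $\varepsilon>0$. For a fixed unit vector $x$, Gaussian concentration gives $\norm{\sigma(\phi(x))}\ge\mu/2$ and $\inn{\phi(x)}\one\ge\E\psi(g)-\varepsilon$ with probability at least $1-Ce^{-cm}$. Conditionally on $W(0)$, apply Theorem~\ref{thm:below} to $\phi(x)$ if $\gamma<\gamma_c$. If $\gamma>\gamma_c$, apply Theorem~\ref{thm:above} to $\phi(x)+\varepsilon\one$.

Take a union bound over an $\varepsilon$-net of the sphere. The net has at most $(3/\varepsilon)^d$ points, so the failure probability stays exponentially small when $m\ge Cd$. If $\norm{W(0)}\le3\sqrt m$, $\norm{W-W(0)}\le\varepsilon\sqrt m$, and $x'$ is a unit vector within $\varepsilon$ of $x$, then $\norm{\psi(W^Tx')-\phi(x)}\le4\varepsilon$. Both theorems tolerate a change of $5\varepsilon$ in the injection once $\varepsilon$ is a small enough multiple of $\mu$.
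\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:negative}]
Let $J(t)=\E\,\sigma(t\psi(\xi)+g)^2$. Then $J(0)=\gamma_c^{-2}$ and $J'(0)=\sqrt{2/\pi}\,(1-\kappa^2)\,\E\psi(\xi)<0$, so $\gamma_\psi>\gamma_c$. For $\gamma<\gamma_\psi$, choose $v_1>0$ and $\vartheta\in(0,1)$ with $\gamma\sqrt{J(1/v_1)}<\vartheta^2$.

Condition on $W(0)$, and form $V$ with $\phi=\psi(W(0)^Tx)$. By the law of large numbers, with high probability $V(0)>0$ and $V(v_1)\le\vartheta^2v_1$. Then $V$ has a fixed point $v_*\in(0,v_1)$, and convexity gives
\[
V'(v_*)\le\frac{\vartheta^2v_1-v_*}{v_1-v_*}\le\vartheta^2 .
\]
This is \eqref{eq:H}, which is unaffected by rescaling $\phi$. Lemmas~\ref{lem:forward} and~\ref{lem:local} give \eqref{eq:f1} and \eqref{eq:f2}, and these imply that an equilibrium exists, as in Appendix~\ref{app:below}. For $\gamma>\gamma_c$, the proof of Corollary~\ref{cor:sharp} shows that the number of equilibria is even with high probability. It is therefore at least two.
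\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The map $\tilde F(h)=h-G\tilde\sigma(h)$ satisfies $\norm{\tilde F(h)-F_G(h)}\le3\gamma M$ for all $h$. By Lemma~\ref{lem:degree} it is proper and has the degree of $F_G$. By the two theorems with injection $\one$, this degree is odd below $\gamma_c$ and zero above it. By Sard's theorem, almost every point is a regular value of $\tilde F$. For the last claim, Theorem~\ref{thm:above} gives $\norm{\tilde F(h)-\phi}\ge c\norm{\sigma(\phi)}-3\gamma M>0$.
\end{proof}

\end{document}
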